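# The $H_\infty$ Cost of Long State Delays in Generic Regular Multi-Delay Systems: A Finite Limit or a Sharp Power Law

Claude

*Autonomous unpublished manuscript*

**Abstract**—Convex methods give $H_\infty$ state-feedback controllers for systems with prescribed delays, but do not say how the optimal norm depends on those delays. We answer this question for long delays. The plant has $n$ states, $p<n$ independent inputs and $K$ state delays $\tau=T\alpha$. Its regulated output depends on the present state and input and satisfies a regularity condition. If the direction $\alpha$ passes a rank test which does not involve $T$, we show that the optimal norm has a finite limit as $T\to\infty$, and we identify the limit. For almost every choice of state matrices and an unmatched disturbance, we then show that on the directions which fail the test the optimal norm is $T^{1/(2p)+o(1)}$, in the sense of convergence in measure. The exponent depends on neither $n$ nor $K$. Generically this growth requires $K\ge 2p$, and in that range it occurs on an open set of plants. Finally, we give a two-state plant which changes from one behavior to the other when the ratio of its delays crosses 2.

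**Index Terms**—Delay Systems, Controller Synthesis, Performance Limitations.

## I. Introduction

In the equation
$$\dot x(t)=A_0x(t)+\sum_{k=1}^KA_kx(t-\tau_k)+B_1w(t)+B_2u(t),$$
the present is disturbed by copies of the past. A controller which stores the past knows these copies in advance, and a longer delay gives it more notice. It is therefore not clear whether long state delays should be expensive.

Peet [1] gave convex conditions for designing controllers which use the entire stored history, and his experiments raise exactly this question. For one two-delay plant, he reports finding a controller for any pair of delays. He remarks that the achievable norms of many published examples are insensitive to the delay. Yet in another of his examples, doubling the delay raises the norm from $0.1$ to $1.33$. We ask for the law behind these observations: how does the optimal closed-loop norm $\gamma^*(\tau)$ behave when the delays become long?

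Synthesis methods [1]–[3] and convergence theorems for approximations [4]–[6] treat fixed delays. Explicit solutions are available when the delays act on the inputs and outputs of a finite-dimensional plant [7]. Stabilization independent of delay [8] asks one controller structure to work for all delays, whereas our controller is designed for the actual ones. The closest work is the theory of large-delay spectra [9], [10], which describes the open-loop characteristic roots through a strong and a pseudo-continuous spectrum. To our knowledge, neither the limit nor the growth rate of $\gamma^*$ has been determined.

We put $\tau=T\alpha$ and consider regular plants (Definition 1) with $p<n$ independent inputs. Section II reduces the feedback problem to an open-loop problem, and Section III bounds its value by local integrals of the Hautus matrix. In Section IV we call $\alpha$ *nonresonant* if this matrix has full rank on a set which does not depend on $T$. For every such direction we prove
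$$\gamma^*(T\alpha)\to\gamma_\infty(\alpha)<\infty ,$$
with error $O(1/T)$ when the delays are commensurate.

The main difficulty lies in the resonant directions. There the plant is typically stabilizable, but it has modes which are nearly uncontrollable, and how nearly is a question of Diophantine approximation. Sections V–VII settle this question, and Section VIII combines the results. For almost every $(A_0,\dots,A_K)$ giving a regular plant, and provided $\operatorname{im}B_1\not\subset\operatorname{im}B_2$, the resonant directions form an open cone up to a null set. On that cone,
$$\frac{\log\gamma^*(T\alpha)}{\log T}\to\frac1{2p}\qquad\text{locally in measure}.$$
The cone is empty if $K<2p$, and is nonempty for an open set of state matrices if $K\ge2p$. Section IX gives examples.

Several tools are borrowed. Section II follows the game-theoretic treatment of $H_\infty$ control [13], and Section III rests on Skoda's division theorem [16], [17]. Hautus tests on the closure of a frequency curve, and their relation to corona problems, appear in [11]. Genericity questions for systems over polynomial rings appear in [12]. Section IV uses the ordered half-spaces of [18] and the transference method of [19]. Section VII uses the second-moment method of metric number theory [20].

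### A. Notation

We write $[K]=\{1,\dots,K\}$, $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $e^{-s\tau}=(e^{-s\tau_k})_{k\in[K]}$. Euclidean norms are $|\cdot|$, $L_2$ norms are $\|\cdot\|$, and $\|\cdot\|_{\mathbb Z}$ is the distance to the integer lattice. A hat denotes the Laplace transform. The notation $a\lesssim b$ means $a\le cb$ with $c$ independent of $T$ and of the signals. All system matrices are real, so allowing complex signals changes none of the optimal values below.

## II. An Open-Loop Formulation of the Controller Synthesis Problem

Consider
$$\begin{aligned}\dot x(t)&=A_0x(t)+\sum_{k=1}^KA_kx(t-\tau_k)+B_1w(t)+B_2u(t),\\ y(t)&=Cx(t)+Du(t),\end{aligned}\tag{1}$$
where $B_2\in\mathbb R^{n\times p}$ has rank $p$ and $1\le p<n$. The output has the form used in the examples of [1]. Let $\gamma^*(\tau)\in[0,\infty]$ be the infimum of the $L_2$ gain from $w$ to $y$ over all exponentially stabilizing controllers
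$$u(t)=K_0x(t)+\sum_kK_{1k}x(t-\tau_k)+\int_{-\max_k\tau_k}^0K_2(s)x(t+s)\,ds,\qquad K_2\in L_2 .\tag{2}$$

Let $\nu=n-p$, and choose $N\in\mathbb R^{\nu\times n}$ with orthonormal rows and $NB_2=0$. Define
$$A(z)=A_0+\sum_kz_kA_k,\qquad L(s,z)=N\big(sI-A(z)\big).$$
The Hautus matrix $[\,sI-A(z)\;\;B_2\,]$ has rank $n$ if and only if $L(s,z)$ has rank $\nu$.

**Definition 1.** The plant is *regular* if $D$ and
$$\begin{bmatrix}i\omega I-A(z)&-B_2\\C&D\end{bmatrix}$$
have full column rank for all $\omega\in\mathbb R$ and $|z_1|=\dots=|z_K|=1$.

This is the usual exclusion of zeros on the imaginary axis, imposed for all phases. It holds for any state matrices if $[C\;\,D]$ has full column rank.

For $(x,u)\in H^1(\mathbb R)\times L_2(\mathbb R)$, with Hilbert norm $\|(x,u)\|$, put
$$M_\tau(x,u)=\dot x-A_0x-\sum_kA_kx(\cdot-\tau_k)-B_2u .$$
Regularity implies
$$\|(x,u)\|\lesssim\|M_\tau(x,u)\|+\|Cx+Du\|,\tag{3}$$
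uniformly in $\tau$. By Plancherel's theorem it suffices to check this at each frequency. For large $|\omega|$ it follows from injectivity of $D$, and for bounded $\omega$ from compactness.

A *trajectory driven by $f$* is a pair $(x,u)\in H^1\times L_2$ which vanishes for $t<0$ and satisfies $M_\tau(x,u)=f$. Define
$$\bar\gamma(\tau)=\sup_w\inf_{M_\tau(x,u)=B_1w}\|Cx+Du\|,\qquad \kappa(\tau)=\sup_f\inf_{M_\tau(x,u)=f}\|(x,u)\| .$$
The suprema are over signals of norm one supported in $[0,\infty)$, and the infima are over trajectories. Clearly $\bar\gamma\lesssim\kappa$. If the plant is regular and $\bar\gamma<\infty$, then by (3) the first infimum is attained at a unique trajectory, which depends linearly and boundedly on $w$.

**Lemma 1.** Suppose the plant is regular and $\bar\gamma(\tau)<\infty$. Then, uniformly in $\tau$, $\xi\in\mathbb C^\nu$ and $\operatorname{Re}s\ge0$,
$$|\xi^*NB_1|\lesssim\big(1+\bar\gamma(\tau)\big)\,|\xi^*L(s,e^{-s\tau})| .\tag{4}$$
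If $\kappa(\tau)<\infty$, then $L(s,e^{-s\tau})$ has rank $\nu$ for $\operatorname{Re}s\ge0$.

*Proof:* Let $\operatorname{Re}s>0$, $v=B_1^TN^T\xi$, and $w(t)=e^{-\bar st}v$ for $t\ge0$. A trajectory driven by $B_1w$ satisfies
$$\xi^*L(s,e^{-s\tau})\hat x(s)=v^*\hat w(s)=\frac{|v|\,\|w\|}{\sqrt{2\operatorname{Re}s}},\qquad|\hat x(s)|\le\frac{\|x\|}{\sqrt{2\operatorname{Re}s}} .$$
For the optimal trajectory, (3) gives $\|x\|\lesssim(1+\bar\gamma)\|w\|$. This proves (4). With $B_1=I$, the same calculation gives $|\xi|\le\kappa|\xi^*L|$. Both inequalities extend to $\operatorname{Re}s=0$ by continuity. ∎

The next result is essentially classical [13]. We include a proof of the form we need.

**Theorem 2.** We always have $\gamma^*(\tau)\ge\bar\gamma(\tau)$. Equality holds if the plant is regular and $\kappa(\tau)<\infty$.

*Proof:* A stable closed loop produces trajectories, which gives the inequality.

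For the converse, use the real state space $\mathbb R^n\times L_2$, on which every bounded feedback has the form (2). The rank condition of Lemma 1 is equivalent to the existence of a bounded exponentially stabilizing feedback $\mathcal F$ [14], [15]. Put $u=\mathcal F\mathbf x+v$ and $e=(w,v)$. Then $\dot{\mathbf x}=\mathcal A\mathbf x+\mathcal Be$ with $\mathcal A$ exponentially stable, and $y=y_0+G_1w+G_2v$, where $y_0$ is the response to the initial state $\mathbf x_0$. By (3), $G_2$ is bounded below. If $\Pi$ is the orthogonal projection onto $(\operatorname{im}G_2)^\perp$, then $\bar\gamma=\|\Pi G_1\|$.

Fix $\gamma>\bar\gamma$ and let $J=\|y\|^2-\gamma^2\|w\|^2$. As a quadratic function of $e$, it has the coercive block $G_2^*G_2$ and the uniformly negative Schur complement $G_1^*\Pi G_1-\gamma^2I$. Hence it has a unique stationary point. The value there is
$$\max_w\min_vJ=\langle\mathbf x_0,\mathcal P\mathbf x_0\rangle$$
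with $\mathcal P$ bounded and self-adjoint. Taking $w=0$ shows that $\mathcal P\ge0$.

Write the integrand of $J$ as $q(\mathbf x,e)=\langle\mathbf x,\mathcal Q\mathbf x\rangle+2e^T\mathcal S\mathbf x+e^TRe$, where $R=\operatorname{diag}(-\gamma^2I,D^TD)$. Let
$$\lambda(t)=\int_t^\infty \exp\big(\mathcal A^*(r-t)\big)(\mathcal Q\mathbf x+\mathcal S^*e)(r)\,dr .$$
The gradients of $J/2$ in $e$ and $\mathbf x_0$ are $Re+\mathcal S\mathbf x+\mathcal B^*\lambda$ and $\lambda(0)$. Thus $\lambda(0)=\mathcal P\mathbf x_0$ at the stationary point, and every tail of that point is again stationary. It follows that $\lambda(t)=\mathcal P\mathbf x(t)$ and
$$e=\mathcal G\mathbf x,\qquad\mathcal G=(\mathcal G_1,\mathcal G_2)=-R^{-1}(\mathcal S+\mathcal B^*\mathcal P).$$
By Datko's lemma [15], a semigroup whose orbits all lie in $L_2$ is exponentially stable. This applies to $\mathcal A+\mathcal{BG}$.

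Differentiate $\langle\mathbf x(t),\mathcal P\mathbf x(t)\rangle=\int_t^\infty q$ along this semigroup and complete the square. For $\mathbf x\in\operatorname{dom}\mathcal A$ and all $e$,
$$2\langle\mathcal P\mathbf x,\mathcal A\mathbf x+\mathcal Be\rangle+q(\mathbf x,e)=(e-\mathcal G\mathbf x)^TR(e-\mathcal G\mathbf x).$$
Now apply the feedback $v=\mathcal G_2\mathbf x$. Integration and density give
$$\|y\|^2+\gamma^2\|w-\mathcal G_1\mathbf x\|^2\le\langle\mathbf x_0,\mathcal P\mathbf x_0\rangle+\gamma^2\|w\|^2 ,$$
so the gain is at most $\gamma$. When $w=0$, the state solves the stable system $\mathcal A+\mathcal{BG}$ with the $L_2$ input $(-\mathcal G_1\mathbf x,0)$. Datko's lemma then gives exponential stability. ∎

## III. A Right Inverse of the Hautus Matrix

To bound $\kappa$, we need a bounded holomorphic right inverse of $L$. General corona estimates lose powers of the smallest singular value, which would change the exponent we seek. We use instead the following one-dimensional case of Skoda's theorem [16], [17]. Integrals over subsets of $\mathbb C$ are area integrals.

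**Theorem 3 (Skoda).** Let $g:U\to\mathbb C^{\nu\times n}$ be holomorphic and of rank $\nu<n$ throughout a domain $U\subset\mathbb C$, and let $\epsilon>0$. For every holomorphic $f$ for which the right side below is finite, there is a holomorphic $h$ with $gh=f$ and
$$\int_U|h|^2\det(gg^*)^{-1-\epsilon}\le\Big(1+\frac1\epsilon\Big)\int_Uf^*(gg^*)^{-1}f\,\det(gg^*)^{-1-\epsilon}.$$

From now on $\tau=T\alpha$, with $\alpha\in(0,\infty)^K$ and $T\ge2$. Let $\mathbb H_a=\{\operatorname{Re}\zeta>-a\}$ and
$$L_T(\zeta)=\frac{L(s,e^{-\zeta\alpha})}{s+2},\qquad s=\zeta/T .$$
This function is uniformly bounded on $\mathbb H_2$, and it tends to $N$ uniformly as $|s|\to\infty$. Let $\delta(\zeta)$ be its smallest singular value and let $\Delta=\det(L_TL_T^*)^{1/2}$.

**Lemma 4.** Suppose $(A_0,B_2)$ is stabilizable, and fix $0<a\le1$ and $\epsilon>0$. If $T$ is large and $L_T$ has rank $\nu$ on $\mathbb H_a$, then
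$$\kappa(T\alpha)\lesssim1+\Lambda_\epsilon^{1/2},\qquad\Lambda_\epsilon:=\sup_S\int_{S\cap\mathbb H_a}\delta^{-2}\Delta^{-2-2\epsilon},$$
where $S$ ranges over unit squares. The bound is locally uniform in $\alpha$.

*Proof:* Choose $F_0$ such that $A_0+B_2F_0$ is Hurwitz. For large $T$, the function
$$H_0(\zeta)=(s+2)(sI-A_0-B_2F_0)^{-1}N^T$$
is uniformly bounded on $\mathbb H_a$. Since $NB_2=0$, it is a right inverse of $L(s,0)/(s+2)$. Hence $E=I-L_TH_0$ satisfies $|E(\zeta)|\lesssim e^{-b\operatorname{Re}\zeta}$, where $b=\min_k\alpha_k$.

For $t\in\mathbb R$, apply Theorem 3 column by column to
$$L_T(\zeta)h_t(\zeta)=E(\zeta)\,e^{b(\zeta-it)}(\zeta-it+2)^{-2}.$$
The square of the right side is $O(|\zeta-it+2|^{-4})$, which is summable over a grid of unit squares in $\mathbb H_a$. Since $\Delta$ is bounded, we obtain $\int_{\mathbb H_a}|h_t|^2\lesssim\Lambda_\epsilon$. The mean value inequality gives $|h_t|\lesssim\Lambda_\epsilon^{1/2}$ on $\mathbb H_0$. We take the solution of least weighted norm, which depends continuously on $t$.

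By Laplace inversion,
$$c_0:=\int_{\mathbb R}e^{b(\zeta-it)}(\zeta-it+2)^{-4}dt=\frac\pi3b^3e^{-2b}$$
does not depend on $\zeta\in\mathbb H_0$. Therefore
$$H(\zeta)=H_0(\zeta)+\frac1{c_0}\int_{\mathbb R}(\zeta-it+2)^{-2}h_t(\zeta)\,dt$$
is holomorphic on $\mathbb H_0$, with $L_TH=I$ and $|H|\lesssim1+\Lambda_\epsilon^{1/2}$.

Given $f$, set $\hat x(s)=H(Ts)N\hat f(s)/(s+2)$. Then $(sI-A(e^{-s\tau}))\hat x-\hat f$ lies in $\ker N=\operatorname{im}B_2$, so it equals $B_2\hat u$ for a unique $\hat u$. By the Paley–Wiener theorem, $(x,u)$ is a trajectory driven by $f$ with the required bound. ∎

## IV. The Limit of the Optimal Norm for Nonresonant Delays

Let $\Gamma=\mathbb Z\alpha_1+\dots+\mathbb Z\alpha_K$, and let $r$ be its rank. The closure $\mathbb T_\alpha$ of the line $\mathbb R\alpha$ in $\mathbb T^K$ is a torus of dimension $r$. Define
$$\Sigma_\alpha=\big\{(i\omega,z):\ \omega\in\mathbb R,\ z_k=e^{-\sigma\alpha_k-i\theta_k},\ \sigma\ge0,\ \theta\in\mathbb T_\alpha\big\}\ \cup\ \big\{(s,0):\operatorname{Re}s\ge0\big\}.$$
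We call $\alpha$ *nonresonant* if $L$ has rank $\nu$ on $\Sigma_\alpha$, and *resonant* otherwise.

The limit problem has two time variables. Give $G=\Gamma\times\mathbb R$ the product of counting and Lebesgue measure, and the lexicographic order. Its positive half is
$$G_+=\{(g,t):g>0\}\cup\{(0,t):t\ge0\}.$$
The point $(g,t)$ represents the physical time $Tg+t$. For $x,\partial_tx,u\in L_2(G)$, define
$$M_\infty(x,u)(g,t)=\partial_tx(g,t)-A_0x(g,t)-\sum_kA_kx(g-\alpha_k,t)-B_2u(g,t),$$
$$\gamma_\infty(\alpha)=\sup_{\|w\|=1}\ \inf_{M_\infty(x,u)=B_1w}\|Cx+Du\|,$$
where all signals are supported in $G_+$. The layers $g>0$ have no initial time, which expresses the advance notice provided by the stored history. Plancherel's theorem on $G$ shows that (3) also holds for $M_\infty$.

**Theorem 5.** Suppose the plant is regular.

1. If $\alpha$ is nonresonant, then $\gamma^*(T\alpha)\to\gamma_\infty(\alpha)<\infty$. If also $r=1$, the error is $O(1/T)$.
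2. If $\xi^*L(s,z)=0$ and $\xi^*NB_1\ne0$ for some $(s,z)\in\Sigma_\alpha$ and some $\xi$, then $\gamma^*(T\alpha)\to\infty$.

In particular, if $[B_1\;B_2]$ has rank $n$, nonresonance is necessary and sufficient for the optimal norm to remain bounded as $T\to\infty$.

*Proof:* We begin with statement 2. Every point of $\Sigma_\alpha$ is a limit of points $(s_T,e^{-s_TT\alpha})$ with $\operatorname{Re}s_T\ge0$. For $(s,0)$, take $s_T=s+T^{-1/2}$. For $(i\omega,z)$, minimality of the linear flow on $\mathbb T_\alpha$ gives $t_T=\omega T+o(T)$ with $t_T\alpha\to\theta$, and we take $s_T=(\sigma+it_T)/T$. Now apply (4).

Statement 1 takes four steps.

*Step 1: A uniform bound.* Suppose $T_j\to\infty$, $\liminf\operatorname{Re}\zeta_j\ge0$, and $\zeta_j/T_j$ is bounded. Then every limit point of $(\zeta_j/T_j,e^{-\zeta_j\alpha})$ lies in $\Sigma_\alpha$. Hence there is an $a>0$ such that $\delta$ is bounded below on $\mathbb H_a$, uniformly for large $T$. Nonresonance also implies that $(A_0,B_2)$ is stabilizable. Lemma 4 and Theorem 2 give $\kappa(T\alpha)\lesssim1$ and $\gamma^*(T\alpha)=\bar\gamma(T\alpha)$.

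*Step 2: $\gamma_\infty\le\liminf\bar\gamma(T\alpha)$.* Let $w$ have compact support in $G_+$. For large $T$, the formula $w_T(Tg+t)=w(g,t)$ on that support, with $w_T=0$ elsewhere, defines a signal on $[0,\infty)$ of the same norm. The optimal trajectories $(x_T,u_T)$ are bounded by (3).

Choose a sequence realizing the lower limit. After a diagonal extraction, $(x_T,u_T)(Tg+\cdot)$ converges weakly in $H^1\times L_2$ to some $(x,u)(g,\cdot)$ for each $g\in\Gamma$. The limit is supported in $G_+$ and solves $M_\infty(x,u)=B_1w$. Finitely many windows $Tg+[-\ell,\ell]$ are eventually disjoint. Weak lower semicontinuity therefore shows that $(x,u)$ has finite norm and
$$\|Cx+Du\|\le\liminf\bar\gamma(T\alpha)\,\|w\|.$$
By (3) and another weak limit, the same holds for general $w$.

*Step 3: $\limsup\bar\gamma(T\alpha)\le\gamma_\infty$.* Let $S_k$ be the shift $v(g,t)\mapsto v(g-\alpha_k,t)$, and fix $\eta>0$. Choose a real function $\chi$ on $G$, with compact support $W$, such that
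$$\|\chi\|=1,\qquad\|\partial_t\chi\|\le\eta,\qquad\|S_k\chi-\chi\|\le\eta .$$
A wide bump in $t$ times the indicator of a large cube in $\Gamma\cong\mathbb Z^r$ will do, after normalization. For large $T$, the homomorphism $\pi(g,t)=Tg+t$ is strictly increasing on $W$.

Let $w$ be supported in $[0,\infty)$. For $c\in\mathbb R$, put $w_c(h)=\chi(h)w(c+\pi(h))$, so that $\int\|w_c\|^2dc=\|w\|^2$. Let $a_c$ be the least $h\in W$ with $c+\pi(h)\ge0$. Then $w_c$ is supported in $a_c+G_+$. Let $(x_c,u_c)$ be the optimal solution of the limit problem translated to this half-space. If $a_c$ does not exist, take zero. This family is measurable in $c$, and
$$\|Cx_c+Du_c\|\le\gamma_\infty\|w_c\|,\qquad\|(x_c,u_c)\|\lesssim\|w_c\| .$$

For a family $v=(v_c)$, define
$$(E_\psi v)(t)=\int_G\psi(h)\,v_{t-\pi(h)}(h)\,dh .$$
Cauchy–Schwarz gives $\|E_\psi v\|^2\le\|\psi\|^2\int\|v_c\|^2dc$. Integration by parts against a test function, and a change of variables, give
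$$(E_\chi v)'=E_\chi\partial_tv+E_{\partial_t\chi}v,\qquad(E_\chi v)(\cdot-T\alpha_k)=E_{S_k\chi}S_kv .$$
Also $E_\chi(w_c)=w$. Thus $(x,u)=E_\chi(x_c,u_c)$ satisfies
$$M_{T\alpha}(x,u)=B_1w+f,\qquad\|f\|\lesssim\eta\|w\|,\qquad\|Cx+Du\|\le\gamma_\infty\|w\| .$$
If $h\in W$ and $c+\pi(h)<0$, then $h<a_c$ or $a_c$ does not exist, so $(x_c,u_c)(h)=0$. Hence $x$, $u$ and $f$ vanish for $t<0$. Subtracting a trajectory driven by $f$ and using Step 1, we get $\bar\gamma(T\alpha)\le\gamma_\infty+O(\eta)$.

*Step 4: The rate.* If $r=1$, rescale so that $\Gamma=\mathbb Z$. In Step 3, the bump may be supported in $[-T/3,T/3]$ and the cube may be arbitrarily large. This allows $\eta=O(1/T)$.

For the reverse inequality, take $\chi\in C_c^\infty(-T/2,T/2)$ with $\|\chi\|=1$ and $\|\chi'\|\lesssim1/T$. Given $w$ supported in $G_+$, put $w_c(Tg+t)=\chi(t)w(g,c+t)$ for $|t|<T/2$. This signal vanishes to the left of the point of $[-T/2,T/2]$ nearest to $-c$. Let $(x_c,u_c)$ be the optimal trajectory of (1) starting at that point, and define
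$$(x,u)(g,t)=\int\chi(t-c)\,(x_c,u_c)(Tg+t-c)\,dc .$$
This pair is supported in $G_+$, and its output has norm at most $\bar\gamma(T\alpha)\|w\|$. It solves the limit equation except for the term containing $\chi'$, which has norm $O(\|w\|/T)$. Step 2, applied with $B_1=I$, removes this error at proportional cost. ∎

## V. The Resonances of a Generic Plant

We now fix $B_1$ and $B_2$ and let $\mathbf A=(A_0,\dots,A_K)$ vary. To a point $(\omega,\sigma,\theta)$ of $\mathcal M=\mathbb R^2\times\mathbb T^K$, attach
$$z_k=e^{-\sigma\alpha_k-i\theta_k},\qquad L=L(i\omega,z),\qquad L^\sharp=\sum_k\alpha_kz_kNA_k .$$
Entry by entry, $L$ and $(L,L^\sharp)$ depend on $\mathbf A$ through the following real-linear maps on $\mathbb R^{K+1}$:
$$a\mapsto a_0+\sum_ka_kz_k\in\mathbb C,\qquad a\mapsto\Big(a_0+\sum_ka_kz_k,\ \sum_ka_k\alpha_kz_k\Big)\in\mathbb C^2.\tag{5}$$
Let $\Theta_1$ and $\Theta_2$ be the sets of $\theta$ at which the first and the second map fail to be onto. Neither set depends on $\sigma$, and $\Theta_1=\{0,\pi\}^K$.

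Suppose $L$ has rank $\nu-1$ at a point. Let $\xi$ be a left null vector, and let the $p+1$ columns of $Y$ span $\ker L$. For nearby matrices, the Schur complement of an invertible block of order $\nu-1$ defines a holomorphic map $\Phi$ into $\mathbb C^{p+1}$. It vanishes exactly where the rank drops, and in suitable bases $d\Phi=\xi^*(dL)Y$.

**Definition 2.** Let $K\ge2p$. A point of $\mathcal M$ is a *transversal resonance* if $\omega\ne0$, $\sigma>0$, $\operatorname{rank}L=\nu-1$, $\xi^*NB_1\ne0$, and

- for $K=2p$, the differential of $\Phi$ in $(\omega,\sigma,\theta)$ is bijective;
- for $K>2p$, its differential in $(\sigma,\theta)$ is onto and $\xi^*L^\sharp Y\ne0$.

Let $\Omega(\mathbf A)$ be the set of directions $\alpha$ which have a transversal resonance. For $K<2p$, put $\Omega(\mathbf A)=\emptyset$.

By the implicit function theorem, the condition $\alpha\in\Omega(\mathbf A)$ is open in $(\mathbf A,\alpha)$. It is invariant under scaling of $\alpha$, so $\Omega(\mathbf A)$ is an open cone.

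**Lemma 6.** Fix $\alpha$. The following hold for almost every $\mathbf A$.

1. $(A_0,B_2)$ is controllable, and $L$ has rank $\nu$ whenever $\theta\in\Theta_1$.
2. If $p\ge2$ and the $\alpha_k$ are distinct, then $L$ has rank $\nu$ whenever $\theta\in\Theta_2$.
3. If $r<2p$, then $\alpha$ is nonresonant.
4. If $K\ge2p$, $NB_1\ne0$ and $\alpha$ is resonant, then $\alpha\in\Omega(\mathbf A)$.

Moreover, if $K\ge2p$ and $NB_1\ne0$, then $\alpha\in\Omega(\mathbf A)$ for a nonempty open set of $\mathbf A$.

*Proof:* *Statement 1.* Controllability is generic. For $\theta\in\Theta_1$, the matrix $X=NA(z)$ is real and ranges over $\mathbb R^{\nu\times n}$ as $A_0$ varies. Suppose $\xi^*(i\omega N-X)=0$ with $\xi\neq0$.

If $\xi$ is a multiple of a real vector, then $\omega=0$ and $X$ loses rank. Such $X$ have codimension $p+1$. Otherwise the equation imposes $2n$ independent real conditions on $X$, with $2\nu-1$ parameters $(\omega,[\xi])$. Such $X$ have codimension at least $2p+1$. Allowing $\sigma$ to vary leaves positive codimension in both cases.

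*Statements 2 and 3.* On $\mathcal M^\circ=\{\theta\notin\Theta_1\}$, the affine map $\mathbf A\mapsto L$ is onto $\mathbb C^{\nu\times n}$. Hence
$$\mathcal W=\{(\mathbf A,\omega,\sigma,\theta,[\xi]):\ \theta\notin\Theta_1,\ \xi^*L=0\}$$
is a real-analytic affine bundle over $\mathcal M^\circ\times\mathbb{CP}^{\nu-1}$. Its dimension exceeds that of the space of plants by
$$K+2+2(\nu-1)-2n=K-2p.$$
If $\theta$ is restricted to a set of dimension less than $2p$, the excess is negative, so the projection to the space of plants is null. Taking this set to be $\mathbb T_\alpha$ proves statement 3.

For statement 2, it suffices to show that $\Theta_2$ has dimension at most 2. We have $\theta\in\Theta_2$ exactly when some $(a,b)\ne0$ in $i\mathbb R\times\mathbb C$ satisfies
$$\operatorname{Re}\big((a+b\alpha_k)e^{-i\theta_k}\big)=0\qquad(k\in[K]).$$
Normalize $(a,b)$ to lie on a 2-sphere. Except at finitely many points of this sphere, every $\theta_k$ is determined smoothly modulo $\pi$. At each exceptional point, only one $\theta_k$ is free.

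*The last assertion.* Choose $N$ and an orthonormal basis of row vectors $e_0,\dots,e_{n-1}$ so that $N$ has rows $e_0,e_{p+1},\dots,e_{n-1}$ and $e_0B_1\ne0$. Take $\omega=1$ and $\sigma>0$. Choose the rows of $L$ after the first to be $(i+1)e_l$ for $l>p$.

Given distinct real numbers $t_k$ and real rows $c_k\in\operatorname{span}(e_0,\dots,e_p)$, we can choose $\theta_k\notin\{0,\pi\}$ and $A_k$ so that
$$z_ke_0A_k=v_k:=(t_k+i)c_k .$$
If $\sum_kc_k=e_0$, a real choice of $e_0A_0$ makes the first row of $L$ vanish. The derivatives of $\Phi$ in $\theta_k$, $\sigma$ and $\omega$ are then $iv_k$, $\sum_k\alpha_kv_k$ and $ie_0$. Two indices with $c_k=-c_{k'}=e_l$ contribute nothing to $\sum_k c_k$, and $iv_k,iv_{k'}$ span $\mathbb Ce_l$ over $\mathbb R$.

If $K>2p$, take $c_1=e_0$, use such a pair for each $l=1,\dots,p$, and let the remaining $c_k$ be zero. The direction $\mathbb Ce_0$ is supplied by $iv_1$ and $\sum_k\alpha_kv_k=\xi^*L^\sharp Y\ne0$.

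If $K=2p$, take $c_1=e_1$ and $c_2=e_0-e_1$, and use pairs for $l=2,\dots,p$. Modulo the real span of all the $iv_k$, a vector $w_1c_1+w_2c_2$ has the two coordinates $\operatorname{Re}(w_k/(t_k+i))$. The two remaining derivatives become
$$(\alpha_1,\alpha_2)\quad\text{and}\quad\Big(\frac1{1+t_1^2},\frac1{1+t_2^2}\Big),$$
which are independent for suitable $t_1,t_2$. In both cases we have a transversal resonance, and it persists for nearby plants.

*Statement 4.* Since $K\ge2$, the manifold $\mathcal W$ is connected. Apart from $\sigma>0$, the conditions of Definition 2 are lower bounds on ranks of analytic matrices on $\mathcal W$. Indeed, at rank $\nu-1$, surjectivity of $d\Phi$ is equivalent to surjectivity of $\xi^*dL+(d\xi)^*L$. Likewise, $\xi^*L^\sharp Y\ne0$ means that appending the row $\xi^*L^\sharp$ to $L$ gives rank $\nu$. These conditions hold at the point just constructed, so they fail only on a null subset of $\mathcal W$.

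By Sard's theorem, almost every $\mathbf A$ is a regular value of the projections from both $\mathcal W$ and $\mathcal W\cap\{\sigma=0\}$. By Fubini's theorem, for almost every $\mathbf A$ the null subset meets the fiber $\mathcal W_{\mathbf A}$ in a set of $(K-2p)$-dimensional measure zero. For $K=2p$, this intersection is empty.

If $\alpha$ is resonant, statement 1 shows that $\mathcal W_{\mathbf A}$ has a point with $\sigma\ge0$. If $\sigma=0$ there, regularity of the second projection implies $d\sigma\ne0$ on the fiber. So $\{\sigma>0\}$ is a nonempty open subset of the fiber, and it contains a transversal resonance. ∎

## VI. An Upper Bound on the Growth of the Optimal Norm

**Theorem 7.** For almost every $\mathbf A$, every compact $\mathcal K\subset(0,\infty)^K$ and every $\eta>0$,
$$\operatorname{meas}\big\{\alpha\in\mathcal K:\ \kappa(T\alpha)>T^{\frac1{2p}+\eta}\big\}\to0\qquad(T\to\infty).$$

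*Proof:* We will show that, for almost every $(\mathbf A,\alpha)$,
$$\limsup_{j\to\infty}\frac{\log\kappa(2^j\alpha)}{\log2^j}\le\frac1{2p}.\tag{6}$$
This gives the assertion along $T=2^j$ for every compact set. The general case follows by writing $T\alpha=2^j(t\alpha)$ with $1\le t<2$ and enlarging $\mathcal K$.

*Step 1: Removing the degenerate phases.* Use the first map in (5) if $p=1$, and the second if $p\ge2$. Let $d(\theta,\alpha)$ be the Gram determinant of the rows of its real matrix at $\sigma=0$. For $m\in\mathbb N$, define
$$U_m=\big\{\zeta:\ -1<\operatorname{Re}\zeta\le m,\ \ |\operatorname{Im}\zeta|\le mT,\ \ d\big((\operatorname{Im}\zeta)\alpha,\alpha\big)\ge1/m\big\}.$$
For almost every $(\mathbf A,\alpha)$, there is an $m$ such that $\delta$ is bounded below on $\mathbb H_1\setminus U_m$, uniformly for large $T$.

To see this, note that controllability bounds the smallest singular value of $L(s,0)/(s+2)$ below on $\operatorname{Re}s\ge-1$. This handles $\operatorname{Re}\zeta>m_0$ and $|\operatorname{Im}\zeta|>m_0T$ for some $m_0$. In the remaining region, $s$ is within $O(1/T)$ of a bounded part of the imaginary axis. Statements 1 and 2 of Lemma 6, with compactness, handle the points there at which $d$ is small.

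*Step 2: A moment bound.* Let $\ell_1,\dots,\ell_\nu$ be the rows of $L_T$, and let $F=\ell_1\wedge\dots\wedge\ell_\nu$. Let $W_l$ be the same product with $\ell_l$ omitted, with $W_1=1$ if $\nu=1$. Then
$$|F|=\Delta,\qquad\delta^{-2}\le\operatorname{tr}(L_TL_T^*)^{-1}=\sum_l|W_l|^2/|F|^2 .\tag{7}$$
For $0<\epsilon\le1$, define
$$X_l=|W_l|^{2p}\,|F|^{-2p-2+\epsilon}\,|F'|^{-2p+2},\qquad I_m(T)=\sum_l\int_{U_m}X_l .$$
For $p=1$, the factor containing $F'$ is absent.

Let $\mathbf A$ range over a ball, and fix $\alpha\in\mathcal K$ and $\zeta\in U_m$. For $p\ge2$, the affine map $\mathbf A\mapsto(L_T(\zeta),L_T'(\zeta))$ is uniformly bounded and uniformly surjective. Indeed, it is obtained from the second map in (5) by a triangular affine change which is uniformly bounded, as is its inverse. For $p=1$, the same is true of $\mathbf A\mapsto L_T(\zeta)$. Lebesgue measure on the ball is therefore carried to a measure of uniformly bounded density and support. For an upper bound, we may integrate the rows and their derivatives independently over fixed balls.

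The map $\ell\mapsto W_l\wedge\ell$ is $|W_l|$ times a partial isometry of complex rank $p+1$. Hence, for any constant multivector $V$,
$$\int_{\text{ball}}|W_l\wedge\ell+V|^{-q}\,d\ell\lesssim|W_l|^{-q},\qquad0\le q<2p+2 .$$
Now $F=\pm W_l\wedge\ell_l$, and $F'$ is $\pm W_l\wedge\ell_l'$ plus terms not containing $\ell_l'$. Integrating $X_l$ first in $\ell_l'$ and then in $\ell_l$ leaves $O(|W_l|^{-2p+\epsilon})$. The same estimate integrates this row by row, since the ranks involved only increase.

The area of $U_m$ is $O(T)$, so
$$\iint I_m(T)\,d\mathbf A\,d\alpha\lesssim T .$$
Thus $\sum_j2^{-j(1+\epsilon)}I_m(2^j)$ is integrable. For almost every $(\mathbf A,\alpha)$, every $m$ and every rational $\epsilon\in(0,1]$, it follows that
$$I_m(2^j)\le2^{j(1+\epsilon)}\quad\text{for large }j.\tag{8}$$

*Step 3: From the moment to the right inverse.* Fix such a pair $(\mathbf A,\alpha)$, and take $m$ from Step 1. Since $F$ is holomorphic, direct differentiation and Cauchy–Schwarz give
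$$\nabla^2(|F|^2+t)^{\epsilon/2}\ge\epsilon^2(|F|^2+t)^{\epsilon/2-1}|F'|^2\qquad(t>0).$$
The function $F$ is uniformly bounded on $\mathbb H_2$. Integrating against a cutoff and letting $t\to0$, we obtain
$$\int_{S\cap\mathbb H_1}|F'|^2|F|^{-2+\epsilon}\lesssim1$$
for every unit square $S$. Next observe the identity
$$|W_l|^2|F|^{-4+\epsilon}=X_l^{1/p}\big(|F'|^2|F|^{-2+\epsilon}\big)^{1-1/p}.$$
Hölder's inequality, (7) and Step 1 yield
$$\int_{S\cap\mathbb H_1}\delta^{-2}\Delta^{-2+\epsilon}\lesssim\Xi:=1+I_m(T)^{1/p}.\tag{9}$$

We have $\Delta\lesssim\delta$, and $\delta$ is uniformly Lipschitz on $\mathbb H_1$ by Cauchy's estimates. If $\delta(\zeta_0)\le t\le1/2$ with $t>0$, integration over a half-disc of radius $t$ at $\zeta_0$ therefore gives $t^{-2+\epsilon}\lesssim\Xi$. Consequently $\delta^{-1}\lesssim\Xi$ on $\mathbb H_1$. In particular $L_T$ has full rank there, and $\Delta^{-1}\le\delta^{-\nu}\lesssim\Xi^\nu$.

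Now (9) gives $\Lambda_\epsilon\lesssim\Xi^{1+3\nu\epsilon}$. By Lemma 4 and (8),
$$\kappa(2^j\alpha)\lesssim2^{j(1+\epsilon)(1+3\nu\epsilon)/(2p)} .$$
Letting $\epsilon\to0$ proves (6). ∎

## VII. A Matching Lower Bound

To use (4), we must show that the curve $(s,e^{-sT\alpha})$ passes close to a resonance. The resonance itself moves with $\alpha$, so we need an approximation lemma with moving targets.

**Lemma 8.** Let $B\subset\mathbb R^d$ be a closed ball and let $0<c_1<c_2$. For each large $T$, let $J\subset[c_1T,c_2T]$ be a nonempty set of integers. Let $t_j$, $j\in J$, be smooth maps from a fixed neighborhood of $B$ to $\mathbb R^d$, with derivatives of each order bounded uniformly in $j$ and $T$. Let $Q=Q(T)\ge2$ be an integer with $Q^2=o(T)$. Suppose that $d\ge2$ or $\operatorname{diam}J\le2T/Q$.

Then there is a constant $c_3$ such that, outside a subset of $B$ of measure $O(Q^d\log Q/|J|)$, every $\beta\in B$ satisfies
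$$\|j\beta-t_j(\beta)\|_{\mathbb Z}\le c_3/Q\quad\text{for some }j\in J .$$

*Proof:* Let $\mathcal J(x)$ be the Jackson kernel $\prod_k(\sin\pi Qx_k/\sin\pi x_k)^4$, normalized to have mean one. The mean of $\mathcal J\sum_k\sin^2\pi x_k$ is $O(Q^{-2})$. For a small constant $c>0$, put
$$P(x)=\mathcal J(x)\Big(1-cQ^2\sum_k\sin^2\pi x_k\Big).$$
This trigonometric polynomial has degree $O(Q)$, bounded coefficients $P_a$, and mean at least $1/2$. For a suitable $c_3$, it is nonpositive wherever $\|x\|_{\mathbb Z}>c_3/Q$.

On the exceptional set, therefore,
$$V(\beta):=\sum_{j\in J}\sum_{a\ne0}P_a\,e^{2\pi i\,a\cdot(j\beta-t_j(\beta))}\le-|J|/2 .$$
Let $\psi\ge\mathbf 1_B$ be a fixed smooth cutoff. By Chebyshev's inequality, it suffices to prove
$$\int\psi|V|^2\lesssim|J|\,Q^d\log Q.$$

Expand the square into terms indexed by $(j,a,l,b)$, and put $q=|a|+|b|$. The phase is $(ja-lb)\cdot\beta$ plus a function whose derivatives are $O(q)$. Fix a large constant $c_4$.

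If $|ja-lb|\ge c_4q$, repeated integration by parts bounds the term by $O(|ja-lb|^{-M})$ for any $M$. For fixed $j,a,b$, the points $ja-lb$ lie on a line with spacing at least one. The sum over $l$ is thus $O(q^{1-M})$. With $M>2d+1$, these terms contribute $O(|J|)$ in total.

Each remaining term is $O(1)$ and has $|ja-lb|<c_4q$. For large $T$, this forces $|a|$ and $|b|$ to be comparable. Hence only $O(1)$ values of $l$ are possible for given $j,a,b$. It remains to count the pairs $(a,b)$.

If $d\ge2$, then
$$j|a\wedge b|=|(ja-lb)\wedge b|\lesssim Q^2=o(T),$$
so the integer vectors $a$ and $b$ are parallel. Summing over their common primitive direction $e$, the number of pairs is
$$O\Big(\sum_{0<|e|\lesssim Q}(Q/|e|)^2\Big)=O(Q^d\log Q).$$
If instead $\operatorname{diam}J\le2T/Q$, then $j|a-b|\le|ja-lb|+|l-j||b|\lesssim T$. So $a-b$ is bounded, and there are $O(Q^d)$ pairs. ∎

**Theorem 9.** For every regular plant, every compact $\mathcal K\subset\Omega(\mathbf A)$ and every $\eta>0$,
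$$\operatorname{meas}\big\{\alpha\in\mathcal K:\ \gamma^*(T\alpha)<T^{\frac1{2p}-\eta}\big\}\to0\qquad(T\to\infty).$$

*Proof:* It suffices to work near one direction with a transversal resonance. By complex conjugation, we may assume that $\omega>0$ at this resonance. Take $\eta<1/(2p)$ and $Q=\lfloor T^{1/(2p)-\eta/2}\rfloor$.

Put $\beta_k=\alpha_k/\alpha_K$ for $k<K$. Replace $(\sigma,\theta)$ by local coordinates $\lambda\in\mathbb C$ and $\vartheta\in\mathbb R^{K-1}$, defined by
$$z_K=e^{-\lambda},\qquad z_k=e^{-\lambda\beta_k-2\pi i\vartheta_k}\quad(k<K).$$
Then $\Phi$ is a smooth function of $(\omega,\lambda,\vartheta,\beta)$. It is holomorphic in $\lambda$, with $\partial_\lambda\Phi=\xi^*L^\sharp Y/\alpha_K$ at the resonance. At nearby zeros of $\Phi$ we have $\operatorname{Re}\lambda>0$, and the unit left null vector has $|\xi^*NB_1|$ bounded below.

Suppose such a zero and an integer $j$ satisfy
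$$\Big|\frac{2\pi j}{T\alpha_K}-\omega\Big|\lesssim\frac1Q,\qquad\|j\beta-\vartheta\|_{\mathbb Z}\lesssim\frac1Q .\tag{10}$$
Set $s=(\lambda+2\pi ij)/(T\alpha_K)$. Then $\operatorname{Re}s>0$, and $(s,e^{-sT\alpha})$ is within $O(1/Q)$ of $(i\omega,z)$. By (4), $Q\lesssim1+\gamma^*(T\alpha)$. So it suffices to arrange (10) outside a set of directions of measure $o(1)$.

*The case $K=2p$.* The implicit function theorem describes the zeros by smooth functions $\omega(\beta)$, $\lambda(\beta)$ and $\vartheta=t(\beta)$. With $\varrho=\alpha_K\omega(\beta)/2\pi$, the pair $(\beta,\varrho)$ is a local coordinate system for $\alpha$. Fix $\varrho$ and let
$$J=\{j:|j-T\varrho|\le T/Q\}.$$
Every $j\in J$ satisfies the first condition in (10). Lemma 8, with $d=2p-1$ and $t_j=t$, gives the second outside a set of $\beta$ of measure $O(Q^{2p}\log Q/T)=o(1)$.

*The case $K>2p$.* The differential of $\Phi$ in $\lambda$ has real rank 2, and its differential in $(\lambda,\vartheta)$ is onto. We can therefore split $\vartheta=(\vartheta',\vartheta'')$, with $\vartheta'\in\mathbb R^{2p}$, so that the differential in $(\lambda,\vartheta')$ is bijective. The zeros are then given by smooth functions
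$$\lambda(\omega,\vartheta'',\beta),\qquad\vartheta'=t(\omega,\vartheta'',\beta),$$
for $\omega$ in a small interval $\mathcal I$ and $\vartheta''$ in a small box $\mathcal V$.

Split $\beta=(\beta',\beta'')$ in the same way. Fix $\alpha_K$ and $\beta''$ such that $1$ and the entries of $\beta''$ are rationally independent. Let $J$ consist of the integers $j$ for which $\omega_j=2\pi j/(T\alpha_K)$ lies in $\mathcal I$ and $j\beta''$ is congruent modulo integers to some $\vartheta_j''\in\mathcal V$. The latter condition is absent if $K=2p+1$. By Weyl's equidistribution theorem, $T\lesssim|J|$ for large $T$.

Apply Lemma 8 with $d=2p$ and $t_j(\beta')=t(\omega_j,\vartheta_j'',\beta',\beta'')$. It gives (10) outside a set of $\beta'$ of measure $O(Q^{2p}\log Q/T)=o(1)$.

In both cases, dominated convergence in the coordinates held fixed completes the proof. ∎

## VIII. The Cost of Long Delays in Generic Multi-Delay Systems

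We now assemble the preceding sections into the main result.

**Theorem 10.** Fix $K$, $n$ and $1\le p<n$. Fix $B_1,B_2,C,D$ with $\operatorname{rank}B_2=p$ and $\operatorname{im}B_1\not\subset\operatorname{im}B_2$. For almost every $\mathbf A$ for which System (1) is regular, the resonant directions coincide up to a null set with the open cone $\Omega(\mathbf A)$, and the following hold.

1. For almost every $\alpha\notin\Omega(\mathbf A)$,
$$\lim_{T\to\infty}\gamma^*(T\alpha)=\gamma_\infty(\alpha)<\infty .$$
2. For every compact $\mathcal K\subset\Omega(\mathbf A)$ and every $\eta>0$,
$$T^{\frac1{2p}-\eta}\le\gamma^*(T\alpha)\le T^{\frac1{2p}+\eta}$$
for all $\alpha\in\mathcal K$ outside a set whose measure tends to zero as $T\to\infty$.

If $K<2p$, the cone is empty. If $K\ge2p$, any given direction lies in $\Omega(\mathbf A)$ for a nonempty open set of $\mathbf A$. All these plants are regular when $[C\;\,D]$ has full column rank.

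*Proof:* The hypothesis on $B_1$ says that $NB_1\ne0$. Almost every $\alpha$ has rationally independent entries. For such $\alpha$ we have $\mathbb T_\alpha=\mathbb T^K$, so membership in $\Omega(\mathbf A)$ implies resonance. By Lemma 6 and Fubini's theorem, the converse holds for almost every $\mathbf A$ and almost every $\alpha$.

Statement 1 now follows from Theorem 5. In statement 2, the upper bound follows from Theorems 7 and 2 together with $\bar\gamma\lesssim\kappa$, and the lower bound is Theorem 9. The assertion for $K\ge2p$ is the last part of Lemma 6. ∎

Lemma 6 and Theorem 5 also cover directions with rational relations.

**Corollary 11.** Fix a direction $\alpha$ whose entries have rational rank less than $2p$. For almost every $\mathbf A$ for which the plant is regular, $\gamma^*(T\alpha)$ has a finite limit. This includes a single delay and any number of commensurate delays, where the error is $O(1/T)$.

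## IX. Examples

### A. Two Plants from [1]

*Example A.1.* Example B.3 of [1] is the plant for which controllers were found for any delays. It is regular, and
$$L(s,z)=\begin{bmatrix}s+1-0.6z_1&-2+0.4z_1\end{bmatrix}.$$
The second entry cannot vanish when $|z_1|\le1$. Every direction is nonresonant, so the optimal norm converges along every ray.

*Example A.2.* Example B.1 of [1] is the plant whose norm rose from $0.1$ to $1.33$. It is regular, with $NB_1=1$ and
$$L(s,z)=\begin{bmatrix}s+z&z\end{bmatrix}.$$
This row vanishes at $(0,0)\in\Sigma_\alpha$, so $\gamma^*(\tau)\to\infty$ by Theorem 5. The plant is exceptional because $(A_0,B_2)$ is not stabilizable.

More generally, suppose a regular plant has $\xi^*L(s_0,0)=0$ with $\operatorname{Re}s_0>0$ and $\xi^*NB_1\ne0$. Then (4) shows that $\gamma^*$ grows at least like $e^{\operatorname{Re}s_0\min_k\tau_k}$. This is the exponential cost familiar from input delays. Theorem 10 shows that it is not the typical cost of state delays.

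### B. A Plant with Both Behaviors

Consider
$$\begin{aligned}\dot x_1(t)&=x_1(t-\tau_2)+\tfrac12x_2(t)+x_2(t-\tau_1)+x_2(t-\tau_2)+w(t),\\ \dot x_2(t)&=u(t),\qquad y=(x_1,x_2,u).\end{aligned}$$
We show that the optimal norm converges whenever $\rho=\alpha_2/\alpha_1<2$, and that it is $T^{1/2+o(1)}$ locally in measure on $\{\rho>2\}$.

Here $L=[\,s-z_2\;\;-\tfrac12-z_1-z_2\,]$, which has no zero with $z=0$. A zero with $s=i\omega$ has $z_2=i\omega$ and $z_1=-\tfrac12-i\omega$. On $\Sigma_\alpha$, this implies
$$|z_1|^2=\tfrac14+\omega^2\ge|\omega|=|z_1|^\rho .$$
The case $|z_1|=1$ would require both $\omega^2=3/4$ and $|\omega|=1$. So $|z_1|<1$ and $\rho\ge2$. Theorem 5 gives convergence for $\rho<2$.

For $\rho>2$, the zeros on $\mathcal M$ with $\omega>0$ correspond to the roots of
$$h(\omega)=\tfrac\rho2\log\big(\tfrac14+\omega^2\big)-\log\omega .$$
This function tends to $+\infty$ at both ends of $(0,\infty)$, has one critical point, and satisfies $h(1/2)<0<h(\sqrt3/2)$. It therefore has two simple roots, both of which give $\sigma>0$. In logarithmic coordinates, the transversality condition is exactly $h'\ne0$. Theorem 9 gives the lower bound.

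Theorem 7 does not address an individual plant, so we check the upper bound directly. Counting conjugates, $L$ has four zeros on $\mathcal M$, all nondegenerate. For each, use the coordinates of the case $K=2p$ above, and write $\alpha_2\zeta=\lambda+2\pi ij$ with $|\operatorname{Im}(\lambda-\lambda(\beta))|\le\pi$. On $\mathbb H_1$, locally uniformly in $\alpha$, nondegeneracy gives
$$\min\big\{1,\ |\lambda-\lambda(\beta)|+\|j\beta-t(\beta)\|_{\mathbb Z}+|j/T-\varrho|\big\}\lesssim|L_T(\zeta)|+1/T,$$
where the minimum is also over the four zeros.

Let $\mu=T^{-1/2-\eta}$ with $0<\eta<1/2$. For fixed $\varrho$, only $O(\mu T)$ integers satisfy $|j/T-\varrho|\le\mu$. Each of them satisfies $\|j\beta-t(\beta)\|_{\mathbb Z}\le\mu$ on a set of $\beta$ of measure $O(\mu)$. Outside a set of directions of measure $O(\mu^2T)=o(1)$, we therefore have
$$\min\{1,\ \mu+|\lambda-\lambda(\beta)|\}\lesssim|L_T(\zeta)| .$$
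Since $\delta=\Delta=|L_T|$ here, $\Lambda_\epsilon\lesssim\mu^{-2-2\epsilon}$. Lemma 4 and Theorem 2 give $\gamma^*(T\alpha)\lesssim\mu^{-1-\epsilon}$, and both $\eta$ and $\epsilon$ can be taken arbitrarily small.

## X. Conclusion

For generic regular plants with an unmatched disturbance, we have determined the cost of long state delays under full-state feedback. Along almost every nonresonant ray, the optimal norm converges to the value of a problem with two time variables. On the resonant cone, which requires at least $2p$ delays, it grows with exponent $1/(2p)$ in measure. We have not determined the $T^{o(1)}$ factor or the growth rate along an individual resonant ray, and we have not treated singular problems or output feedback.

## References

[1] M. M. Peet, "A convex solution of the $H_\infty$-optimal controller synthesis problem for multi-delay systems," arXiv:1806.08071, 2018; *SIAM J. Control Optim.*, 2020.

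[2] D. Braghini, E. S. Tognetti, and M. M. Peet, "Static output feedback stabilization of linear systems with multiple delays," arXiv:2605.16631, 2026.

[3] S. Gumussoy and W. Michiels, "Fixed-order H-infinity control for interconnected systems using delay differential algebraic equations," arXiv:2003.09252.

[4] K. Ito and K. A. Morris, "An approximation theory of solutions to operator Riccati equations for $H^\infty$ control," *SIAM J. Control Optim.*, vol. 36, 1998.

[5] M. Bajodek, A. Seuret, and F. Gouaisbaut, "On the necessity of sufficient LMI conditions for time-delay systems arising from Legendre approximation," arXiv:2207.08423.

[6] E. Provoost and W. Michiels, "Computing and optimizing the $H^2$-norm of delay differential algebraic systems," arXiv:2603.10734, 2026.

[7] G. Meinsma and L. Mirkin, "$H^\infty$ control of systems with multiple I/O delays via decomposition to adobe problems," *IEEE Trans. Autom. Control*, vol. 50, 2005.

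[8] E. W. Kamen, "Linear systems with commensurate time delays: Stability and stabilization independent of delay," *IEEE Trans. Autom. Control*, vol. 27, 1982.

[9] M. Lichtner, M. Wolfrum, and S. Yanchuk, "The spectrum of delay differential equations with large delay," *SIAM J. Math. Anal.*, vol. 43, 2011.

[10] S. Yanchuk, M. Wolfrum, T. Pereira, and D. Turaev, "Absolute stability and absolute hyperbolicity in systems with discrete time-delays," arXiv:2103.11670.

[11] Y. Chitour, S. Fueyo, G. Mazanti, and M. Sigalotti, "Hautus–Yamamoto criteria for approximate and exact controllability of linear difference delay equations," *Discrete Contin. Dyn. Syst.*, vol. 43, 2023.

[12] E. B. Lee and A. W. Olbrot, "On reachability over polynomial rings and a related genericity problem," *Int. J. Systems Sci.*, vol. 13, 1982.

[13] B. van Keulen, M. Peters, and R. Curtain, "$H_\infty$-control with state-feedback: The infinite-dimensional case," *J. Math. Systems Estim. Control*, vol. 3, 1993.

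[14] L. Pandolfi, "On feedback stabilization of functional differential equations," *Boll. Un. Mat. Ital.*, 1975.

[15] R. F. Curtain and H. Zwart, *An Introduction to Infinite-Dimensional Linear Systems Theory*. Springer, 1995, ch. 5.

[16] H. Skoda, "Morphismes surjectifs de fibrés vectoriels semi-positifs," *Ann. Sci. École Norm. Sup.*, vol. 11, 1978.

[17] J.-P. Demailly, "Estimations $L^2$ pour l'opérateur $\bar\partial$ d'un fibré vectoriel holomorphe semi-positif au-dessus d'une variété kählérienne complète," *Ann. Sci. École Norm. Sup.*, vol. 15, 1982.

[18] H. Helson and D. Lowdenslager, "Prediction theory and Fourier series in several variables," *Acta Math.*, vol. 99, 1958.

[19] R. R. Coifman and G. Weiss, *Transference Methods in Analysis*. American Mathematical Society, 1977.

[20] G. Harman, *Metric Number Theory*. Oxford University Press, 1998.
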